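\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{expl}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\dom}{\textnormal{dom}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bref}[1]{\textbf{\ref{#1}}}
\newcommand{\beqref}[1]{\textbf{(\ref{#1})}}

\subjclass[2020]{90C25, 90C60, 49M27, 65K05}
\keywords{Acceleration, Bregman divergence, level method, local Lipschitz continuity, oracle complexity, Thales ball}

\begin{document}
\title[The Optimal Rate Without Global Lipschitz Continuity]{The Optimal Rate of First-Order Methods Without the Global Lipschitz Continuity Assumption}
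\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
First-order methods for convex minimization are usually analyzed under the assumption that the gradient is Lipschitz continuous wherever the iterates may go. We determine what can be achieved when the gradient is $L$-Lipschitz continuous only on a convex neighborhood $S$ of a minimizer, the position of $S$ is unknown, and nothing beyond convexity and continuity is assumed outside $S$. In a Hilbert space, for every shape of $S$, the smallest worst-case error after $k$ oracle calls is $LR^2/k^2+Lh^2/k$, up to absolute constants and for all $k$ beyond an explicit threshold. Here $R$ is the distance from the initial point to the minimizer, and $h$ measures how far the ball having these two points as the ends of a diameter sticks out of $S$. In particular, acceleration is possible if and only if $S$ contains this ball. The upper bound is attained by a new Bregmanian level method, which also applies to sums of two convex functions in reflexive Banach spaces. The lower bound holds for all deterministic methods.
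\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}
\subsection{Background}
Many tasks in signal processing, statistics and inverse problems amount to minimizing $F=f+g$, where $f$ and $g$ are convex, $f$ is accessible through its values and gradients, and $g$ is known explicitly. Suppose that the space is a Hilbert space, that $f'$ is globally $L$-Lipschitz continuous, and that a minimizer lies at distance $R$ from the initial point. Then the error of the proximal gradient method after $k$ steps is of order $LR^2/k$. Accelerated methods reduce it to $LR^2/k^2$ \cite{BeckTeboulle}, \cite{Nesterov1983}, and this rate is optimal \cite{NemirovskyYudin}.

The global Lipschitz condition often fails, and when it holds, its constant can be far larger than the one near the solution. Reem, Reich and De Pierro \cite{RRD} replaced it by Lipschitz continuity on each member of a ``telescopic sequence'', that is, an increasing sequence of closed and convex sets which exhausts the constraint set. Their method, TEPROG, performs its $k$-th step over the $k$-th set, and its rate is $O(1/k)$, or close to it, when the Lipschitz constants grow slowly. The sets are supplied by the user, and $f'$ must be Lipschitz continuous on all of them, although a single one already contains the minimizer.

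This raises a basic question: \emph{on which set is the Lipschitz continuity of the gradient really needed, and what is the best possible rate when it is available only on a smaller set?} A known set which contains a minimizer can simply be added to the constraints. The question therefore concerns sets whose position is unknown, as is the case for a neighborhood of the solution.

\subsection{Contributions}
We answer this question for every convex neighborhood $S$ of a minimizer $x_*$. Let $x_1$ be the initial point and let $T$ be the closed ball having the segment $[x_1,x_*]$ as a diameter. We call $T$ the \emph{Thales ball}. Let $h$ be the supremum, over $u\in T$, of the length of the part of $[x_*,u]$ which lies outside $S$. Our main result, Theorem \bref{thm:Main}, says that if $f'$ is $L$-Lipschitz continuous on $S$, then the optimal worst-case error after $k$ oracle calls is, for large $k$ and up to absolute constants,
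\begin{equation}\label{eq:Rate}
\frac{LR^2}{k^2}+\frac{Lh^2}{k}.
\end{equation}
Thus the shape of $S$ enters the rate through one number. Here are three consequences.
\begin{enumerate}[(i)]
\item Acceleration is possible if and only if $T\subseteq S$. It can be impossible even when $S$ is a half-space which contains the whole segment $[x_1,x_*]$ in its interior.
\item If $S$ is the ball of radius $r\leq R$ about $x_*$, then the optimal error is of order $LR^2/k^2+L(R-r)^2/k$.
\item If $r\leq R/2$ and $f'$ also has a global Lipschitz constant $M\geq L$, then the optimal error is of order $R^2\min\{L/k,M/k^2\}$. A method can have the local constant or the accelerated rate, but not both.
\end{enumerate}

The upper bound is attained by a level method which we call THALEM. We formulate it for $F=f+g$, with a Bregman divergence, in a reflexive Banach space. It rests on two observations. First, when a level method stalls, its centers are forced deep into the Thales ball (Lemma \bref{lem:Center}). Second, convexity carries part of the regularity of $f$ from $S$ to points outside $S$, along rays which issue from $x_*$, and this permits deeper cuts (Lemma \bref{lem:Shadow}). The second observation is responsible for the square in the term $Lh^2/k$. The lower bound uses a function which is hard to minimize in a small region, has a small Lipschitz constant on a whole half-space, and reveals too little for a method to exploit that half-space.

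\subsection{Paper layout}
Section \bref{sec:Comparison} discusses related work and Section \bref{sec:Model} describes a model problem. Notation is fixed in Section \bref{sec:Notation}. The method is given in Section \bref{sec:Method}, the theorems in Section \bref{sec:Theorems}, and examples in Section \bref{sec:Examples}. Section \bref{sec:Proofs} contains the proofs and Section \bref{sec:Conclusions} lists some open questions. Two standard arguments are deferred to Section \bref{sec:Appendix}.

\section{Further Comparison to the Literature}\label{sec:Comparison}
Most works which avoid the global Lipschitz condition still use Lipschitz continuity on a set which contains all the iterates. This is true of \cite{RRD}, of the rates obtained by line search in \cite{BelloCruzNghia}, of the adaptive method in \cite{MalitskyMishchenko}, and of the accelerated methods in \cite{LuMei}. Their bounds involve the Lipschitz constant on that set, or a lower bound on the step sizes, and so they give no uniform rate on the classes considered here.

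In \cite{FoxEtAl} and \cite{LiEtAl} the local Lipschitz constant is controlled by the value of the function or by the norm of its gradient. These quantities are observed by the method, and acceleration survives. In \cite{BauschkeBolteTeboulle} the Lipschitz condition is replaced by a global comparison with a known Bregman function, and in that framework the rate $1/k$ cannot be improved in general \cite{DragomirEtAl}. None of these assumptions describes a region of regularity whose position is unknown.

The closest results concern upper bounds on the growth of $f$ around its minimizers. When $g=0$ and the space is Euclidean, the normalized subgradient method has error $O(LR^2/k)$ if $f-\min f$ is bounded above by $\frac L2\|\cdot-x_*\|^2$ near $x_*$; see Grimmer \cite{Grimmer}. Goujaud, Taylor and Dieuleveut \cite{GoujaudEtAl} proved that $1/k$ is the optimal rate under a quadratic upper bound. Their class contains functions with kinks arbitrarily close to the minimizer, so their lower bound does not apply when $f'$ is Lipschitz continuous around $x_*$. For our classes these results leave the gap between $LR^2/k^2$ and $LR^2/k$. We are not aware of an earlier result which closes it, even when $S$ is a ball about $x_*$ of radius smaller than $R$.

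Several of our tools are borrowed. Level methods go back to \cite{LNN}, and Stage II of Algorithm \bref{alg:Attempt} is the accelerated level recursion of Lan \cite{Lan}; see \cite{LoginovEtAl} for a recent use of accelerated level methods under a global Lipschitz condition. It is known from Haugazeau-type methods \cite{BauschkeCombettes2001}, \cite{BelloCruzIusem} that the projection of $x_1$ onto a closed and convex set containing $x_*$ lies in $T$. Proposition \bref{prop:Local} is a composite and Bregmanian version of the normalized subgradient argument. In the lower bound we use the resisting oracle of \cite{NemirovskyYudin} and the local smoothing of Guzm\'an and Nemirovski \cite{GuzmanNemirovski}.

\section{A Model Problem}\label{sec:Model}
Consider the problem used as a model in \cite{RRD}. Here $p>2$, $A$ is a nonzero matrix, $\lambda_0>0$, and
\[
f(x):=\frac1p\|Ax-c\|_p^p,\qquad g(x):=\lambda_0\|x\|_1,\qquad x\in\R^n.
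\]
Endow $\R^n$ with the Euclidean norm. The gradient of $f$ is not globally Lipschitz continuous. Let $x_*$ minimize $f+g$ and, for $\theta>0$, put
\[
S_\theta:=\{x:\|A(x-x_*)\|_\infty\leq\theta\},\qquad L_\theta:=(p-1)\|A\|^2\bigl(\|Ax_*-c\|_\infty+\theta\bigr)^{p-2}.
\]
Since $f''(x)=(p-1)A^{\top}\textnormal{diag}(|Ax-c|^{p-2})A$, the gradient is $L_\theta$-Lipschitz continuous on $S_\theta$. This constant is small when $\theta$ and the optimal residual are small. The sets $S_1,S_2,\ldots$ form a telescopic sequence, but they depend on $x_*$ and so they cannot be handed to TEPROG. Example \bref{ex:Model} shows how they can nevertheless be exploited.

\section{Notation and Definitions}\label{sec:Notation}
\subsection{Basic Notation}
Throughout, $X$ is a real reflexive Banach space, $\langle\cdot,\cdot\rangle$ is the pairing between $X^*$ and $X$, and $\B(x,r)$ is the closed ball of radius $r$ about $x$. We put $t_+:=\max\{t,0\}$. We write $s\lesssim t$ if $s\leq Ct$ for an absolute constant $C$, and $s\asymp t$ if $s\lesssim t\lesssim s$.

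The function $f:X\to\R$ is convex and continuous, the function $g:X\to\,]-\infty,\infty]$ is proper, convex and lower semicontinuous, and $F:=f+g$. Constraints are included in $g$. An \emph{oracle call} at $y$ returns $f(y)$ and an arbitrary subgradient of $f$ at $y$, denoted by $f'(y)$. We put
\[
f_y(x):=f(y)+\langle f'(y),x-y\rangle,\qquad F_y:=f_y+g\leq F.
\]
We say that $f'$ is $L$-Lipschitz continuous on a convex set $S$ if $f$ is G\^ateaux differentiable at each point of $S$ and $\|f'(x)-f'(y)\|\leq L\|x-y\|$ for all $x,y\in S$. Integration along a segment then gives
\begin{equation}\label{eq:Descent}
f(x)\leq f_y(x)+\frac L2\|x-y\|^2,\quad\forall x,y\in S.
\end{equation}

\subsection{The Bregman Term}
We fix $x_1\in\dom(g)$ and a convex and lower semicontinuous function $V:X\to[0,\infty]$ such that $\dom(g)\subseteq\dom(V)$, $V(x_1)=0$, and
\begin{equation}\label{eq:Strong}
V((1-t)x+ty)\leq(1-t)V(x)+tV(y)-\tfrac12t(1-t)\|x-y\|^2
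\end{equation}
for all $x,y\in\dom(V)$ and $t\in[0,1]$. For instance, let $B$ be the Bregman divergence of a function which is strongly convex with parameter $\mu$ on a closed and convex set containing $\dom(g)$. Then one can take $V:=B(\cdot,x_1)/\mu$ on that set and $V:=\infty$ outside it.

If $K$ is closed and convex and meets $\dom(V)$, then $V$ has a unique minimizer on $K$, which we call the \emph{center} of $K$. By the \emph{Hilbert setting} we mean the case where $X$ is a Hilbert space, $x_1=0$, $V=\frac12\|\cdot\|^2$ and $g=0$.

\subsection{The Thales Ball and the Defect of a Set}
Given $x_*\in\dom(g)$ with $x_*\neq x_1$, and given $h\geq0$, put $R:=\sqrt{2V(x_*)}$ and
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi(y)&:=V(x_*)-V(y)-\tfrac12\|y-x_*\|^2,\\
T_h&:=\{y\in\dom(g):\Phi(y)\geq h\|y-x_*\|\}.
\end{aligned}
\end{equation}
The sets $T_h$ are convex, they contain $x_*$, and they decrease as $h$ grows. In the Hilbert setting $R=\|x_*\|$ and $\Phi(y)=\langle y,x_*-y\rangle$, so $T_0$ is the Thales ball $T:=\B(x_*/2,R/2)$.

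\begin{defin}\label{def:Defect}
In the Hilbert setting, the {\bf defect} of a closed and convex set $S$ which contains $x_*$ is
\[
h(S):=\sup\bigl\{\textnormal{length}\bigl([x_*,u]\setminus S\bigr):u\in T\bigr\}\in[0,R].
\]
\end{defin}

\begin{remark}\label{rem:Defect}
Since $S$ is closed, $h(S)=0$ if and only if $T\subseteq S$. Moreover, $T_{h(S)}\subseteq S$. Indeed, let $y=x_*-te$, where $\|e\|=1$ and $t>0$. Then $\Phi(y)=t(\langle x_*,e\rangle-t)$, so $y\in T_h$ if and only if $u:=x_*-(t+h)e\in T$. If such a point $y$ is not in $S$, then $[x_*,u]\setminus S$ is longer than $h$, and hence $h<h(S)$.
\end{remark}

\subsection{The Minimax Error}
A \emph{deterministic method with $k$ calls} queries points $y_1,\ldots,y_k$ and outputs a point $y_{k+1}$. Each of these points is an arbitrary function of the preceding answers.

\begin{defin}\label{def:Minimax}
In the Hilbert setting, let $S$ be closed and convex, let $0\neq x_*\in S$, and let $0<L\leq M\leq\infty$ with $L$ finite. The class $\mathcal F$ consists of the convex and continuous functions $f$ for which there is an orthogonal operator $U$ on $X$ such that $Ux_*$ minimizes $f$ and $f'$ is $L$-Lipschitz continuous on $U(S)$. If $M<\infty$, then we also require that $f'$ be $M$-Lipschitz continuous on $X$. The {\bf minimax error} is
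\[
\E_k(S,x_*,L,M):=\inf\ \sup_{f\in\mathcal F}\ \bigl(f(y_{k+1})-\min f\bigr),
\]
where the infimum is over all deterministic methods with $k$ calls, and the supremum also runs over the choices of subgradients.
\end{defin}
Thus a method may know the constants and the shape of the pair $(S,x_*)$, but not the orientation of this pair.

\section{THALEM: a Bregmanian Level Method}\label{sec:Method}
We return to the general framework of Section \bref{sec:Notation} and impose one assumption.

\begin{assumption}\label{assum:Main}
There are a minimizer $x_*\neq x_1$ of $F$, numbers $L>0$, $r>0$, $h\geq0$, and a convex set $S$ such that $\B(x_*,r)\cup T_h\subseteq S$ and $f'$ is $L$-Lipschitz continuous on $S$.
\end{assumption}

We write $F_*:=F(x_*)$. The method receives $L$, $r$, $h$ and a number $\bar R\geq\max\{R,r,h\}$. It receives neither $S$ nor $F_*$. It works in the \emph{exact mode} if it is known that $\bar R=R$, and in the \emph{search mode} otherwise. Corollary \bref{cor:NoInput} removes all of this input.

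The method stores a closed and convex set $K$, its center $z$, and a point $x$. Both points always belong to $\dom(g)$. To \emph{cut by} $Q\leq\lambda$ means to replace $K$ by $\{q\in K:Q(q)\leq\lambda\}$ and to update $z$. If $K$ becomes empty or $2V(z)>\bar R^2$, then the current run is abandoned.

\begin{alg}\label{alg:Probe}{\bf A probe with parameters $(\alpha,\rho,\lambda)$:}\\
{\bf Input:} $\alpha\in\,]0,1]$, $\rho>0$ and $\lambda\in\R$.\\
{\bf Step 1:} Call the oracle at $y:=(1-\alpha)x+\alpha z$. Let $w$ minimize $F_y$ on
\[
W:=\{q\in K:V(q)\leq V(z)+\rho^2/2\}.
\]
{\bf Step 2:} Call the oracle at $\hat x:=(1-\alpha)x+\alpha w$, and put
\begin{equation}\label{eq:Q}
\gamma:=\|f'(y)-f'(\hat x)\|,\qquad Q:=\tfrac12(F_y+F_{\hat x})+\tfrac32\rho\gamma.
\end{equation}
{\bf Step 3:} If $F(\hat x)\leq(1-\alpha)F(x)+\alpha\lambda$, then replace $x$ by $\hat x$ (a \emph{serious} probe). Otherwise cut by $Q\leq\lambda$ (a \emph{null} probe).
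\end{alg}

The point $w$ exists and belongs to $\dom(g)$, because $W$ is weakly compact and contains $z$. The next procedure uses a target value $v$ and a radius $\rho_0$, both supplied by Algorithm \bref{alg:Target}. It tries to pass from $F(x)\leq v+\Delta$ to $F(x)\leq v+\frac34\Delta$. Its first stage drives the center into $S$, and its second stage accelerates inside $S$.

\begin{alg}\label{alg:Attempt}{\bf An attempt with parameters $(\Delta,\tau)$:}\\
{\bf Input:} $\Delta>0$ and $\tau\geq40h>0$. Put
\[
V_0:=V(z),\qquad\lambda:=v+\frac\Delta2,\qquad\alpha:=\frac{40h}{\tau},\qquad\rho^2:=\min\Bigl\{\rho_0^2,\frac{\Delta}{30L\alpha}\Bigr\}.
\]
{\bf Stage I:} While $V(z)\leq V_0+8h\tau$, perform a probe with parameters $(\alpha,\rho,\lambda)$. End the attempt with success as soon as $F(x)\leq v+\frac34\Delta$.\\
{\bf Stage II:} Set $x:=z$ and $n:=\lceil\tau\sqrt{32L/\Delta}\,\rceil$. For $i=1,\ldots,n$, put $\beta_i:=2/(i+1)$, call the oracle at $y:=(1-\beta_i)x+\beta_iz$, cut by $F_y\leq\lambda$, and replace $x$ by $(1-\beta_i)x+\beta_iz$, where $z$ is the new center. Finally, evaluate $F(x)$. The attempt succeeds if $F(x)\leq v+\frac34\Delta$.
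\end{alg}

\begin{alg}\label{alg:Target}{\bf THALEM with a target value:}\\
{\bf Input:} $v\in\R$ and $\epsilon\in\,]0,Lr^2]$.\\
{\bf Step 1 (Initialization):} For the duration of this run, replace $h$ by $\max\{h,(\epsilon\bar R^2/L)^{1/4}\}$. Put $\rho_0:=\min\{h,r/8\}$, $\Delta:=30L\rho_0^2$, $K:=X$ and $x:=z:=x_1$. Perform probes with parameters $(1,\rho_0,v+\Delta/2)$ until one of them is serious.\\
{\bf Step 2 (repeated while $\Delta>\epsilon$):} In the exact mode, perform one attempt, with $\tau:=\max\{40h,\sqrt{R^2-2V(z)}\}$. In the search mode, perform attempts with $\tau=40h,80h,160h,\ldots$ until one succeeds, restoring $(K,z,x)$ after each failure. Then replace $\Delta$ by $\frac34\Delta$.
\end{alg}

Put $\Gamma(\epsilon):=1$ in the exact mode and $\Gamma(\epsilon):=\log(2+L\bar R^2/\epsilon)$ in the search mode. Lemma \bref{lem:Target} below provides an absolute constant $C_1$ such that, if $v\geq F_*$, then Algorithm \bref{alg:Target} ends within
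\begin{equation}\label{eq:N}
N(\epsilon):=C_1\Gamma(\epsilon)\Bigl(\bar R\sqrt{\frac L\epsilon}+\frac{Lh^2}{\epsilon}+\frac{\bar R^2}{r^2}\log\frac{2Lr^2}{\epsilon}\Bigr)
\end{equation}
calls. We denote by $F_{\textnormal{best}}$ the smallest value of $F$ at the points queried so far.

\begin{alg}\label{alg:Main}{\bf THALEM:}\\
{\bf Input:} $\epsilon>0$.\\
{\bf Step 1 (Initialization):} Starting from $K=X$ and $x=z=x_1$, perform a run of $\lceil16\bar R^2/r^2\rceil$ probes with $\alpha:=1$ and $\rho:=r/4$. In each of them choose $\lambda:=F(\hat x)-L\rho^2$ once $\hat x$ is known. Put $D:=Lr^2$.\\
{\bf Step 2 (repeated while $D>\epsilon$):} Run Algorithm \bref{alg:Target}, with target value $F_{\textnormal{best}}-D/2$ and accuracy $D/4$, for at most $N(D/4)$ calls. Then replace $D$ by $\frac34D$.\\
{\bf Output:} The best point queried.
\end{alg}

\begin{remark}
The cuts need not be stored. The proofs remain valid if, after a cut, $K$ is enlarged to any closed and convex set with the same center. In the Hilbert setting one can take $\{q:\langle z,q-z\rangle\geq0\}$. Every auxiliary problem is then at most two-dimensional.
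\end{remark}

\section{The Main Theorems and Several Corollaries}\label{sec:Theorems}\begin{thm}\label{thm:Main}
There is an absolute constant $C_0$ with the following property. In the Hilbert setting, let $S$ be a closed and convex set which contains $\B(x_*,r)$, where $0<r\leq R$. If $k\geq C_0(R/r)^2\log^2(2R/r)$ and $\dim X\geq2k+4$, then
\[
\E_k(S,x_*,L,\infty)\asymp\frac{LR^2}{k^2}+\frac{L\,h(S)^2}{k}.
\]
\end{thm}

Each half of this theorem holds in greater generality.

\begin{thm}\label{thm:Upper}
Under Assumption \bref{assum:Main}, Algorithm \bref{alg:Main} returns a point $x$ with $F(x)-F_*\leq\epsilon$, and the number of its oracle calls is
\begin{equation}\label{eq:Upper}
\lesssim\Gamma(\epsilon)\Bigl(\bar R\sqrt{\frac L\epsilon}+\frac{Lh^2}{\epsilon}+\frac{\bar R^2}{r^2}\log^2\frac{2\bar R}{r}\Bigr).
\end{equation}
\end{thm}

\begin{thm}\label{thm:Lower}
In the setting of Definition \bref{def:Minimax}, if $k\in\N$ and $\dim X\geq2k+4$, then
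\[
\E_k(S,x_*,L,M)\gtrsim\frac{LR^2}{k^2}+h(S)^2\min\Bigl\{\frac Lk,\frac M{k^2}\Bigr\}.
\]
\end{thm}

In particular, the lower bound in Theorem \bref{thm:Main} already holds for differentiable functions whose gradient has the global Lipschitz constant $kL$.

\begin{cor}\label{cor:Dichotomy}
In the Hilbert setting with $\dim X=\infty$, let $S$ be a closed and convex neighborhood of $x_*$. For all large $k$, the error $\E_k(S,x_*,L,\infty)$ is $\asymp LR^2/k^2$ if $T\subseteq S$, and is $\asymp L\,h(S)^2/k$, with $h(S)>0$, otherwise.
\end{cor}

\begin{cor}\label{cor:TwoConstants}
In the Hilbert setting, if $0<r\leq R/2$, $k\geq64R^2/r^2$ and $\dim X\geq2k+4$, then
\[
\E_k(\B(x_*,r),x_*,L,M)\asymp R^2\min\{L/k,\,M/k^2\}.
\]
\end{cor}

\begin{cor}\label{cor:NoInput}
There is a method without numerical input which has the following property. If Assumption \bref{assum:Main} holds with $\max\{r,h\}\leq R$, and if $0<\epsilon\leq LR^2$, then the method finds a point $x$ with $F(x)-F_*\leq\epsilon$ within
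\[
\Bigl(R\sqrt{\frac L\epsilon}+\frac{Lh^2}{\epsilon}+\frac{R^2}{r^2}\Bigr)\bigl(2+|\log L|+|\log R|+|\log r|+|\log\epsilon|\bigr)^{C_2}
\]
calls, where $C_2$ is an absolute constant.
\end{cor}

\section{Examples}\label{sec:Examples}
The first three examples are in the Hilbert setting.

\begin{expl}{\bf (A ball about the minimizer):}
If $S=\B(x_*,r)$ and $r\leq R$, then $h(S)=R-r$, and the optimal rate is $LR^2/k^2+L(R-r)^2/k$. Here the upper bound needs only $\|x_*\|\leq R$. Indeed, apply the exact mode to the function $(x,t)\mapsto f(x)$ on $X\oplus\R$ and to its minimizer $(x_*,\sqrt{R^2-\|x_*\|^2})$.
\end{expl}

\begin{expl}{\bf (A tube or a half-space):}
Let $0<\varrho<R/2$ and let $\nu$ be a unit vector orthogonal to $x_*$. Let $S$ be either the tube $[0,x_*]+\B(0,\varrho)$ or the half-space $\{x:\langle\nu,x\rangle\leq\varrho\}$. The point $(x_*+R\nu)/2\in T$ shows that $h(S)\geq R/2-\varrho$. Hence the optimal rate is $1/k$, although $f'$ is $L$-Lipschitz continuous around the entire straight path to the minimizer. For $\varrho\geq R/2$ both sets contain $T$, and the optimal rate is $1/k^2$.
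\end{expl}

\begin{expl}{\bf (A telescopic sequence):}
Let $S_1\subseteq S_2\subseteq\cdots$ be closed and convex and let $0<L_1\leq L_2\leq\cdots$. Consider the convex functions which, up to an orthogonal change of variables, are minimized at $x_*$ and have an $L_j$-Lipschitz continuous gradient on $S_j$ for every $j$. Apply Theorem \bref{thm:Lower} with $S:=S_j$, $L:=L_1$ and $M:=L_{j+1}$. It shows that, in sufficiently high dimension, every deterministic method with $k$ calls has worst-case error
\[
\gtrsim\sup\bigl\{h(S_j)^2\min\{L_1/k,\,L_{j+1}/k^2\}:x_*\in S_j\bigr\}.
\]
Thus, when the sets are unknown, the constants of the sets beyond the first one which contains $x_*$ cannot be ignored.
\end{expl}

\begin{expl}\label{ex:Model}{\bf (The model problem):}
In Section \bref{sec:Model}, take $x_1=0$ and $V=\frac12\|\cdot\|^2$. Assumption \bref{assum:Main} holds with $S=S_\theta$, $L=L_\theta$, $r=\min\{R,\theta/\|A\|\}$ and $h=h(S_\theta)$. We have $h(S_\theta)=0$ if and only if $2\theta\geq|\langle a,x_*\rangle|+R\|a\|$ for every row $a$ of $A$. By Corollary \bref{cor:NoInput}, one method attains the corresponding bounds for all $\theta$ simultaneously, up to logarithmic factors. The bound for a given $\theta$ is unchanged if we add to $f$ any convex and continuous penalty, however steep or non-smooth, which vanishes on a neighborhood of $S_\theta$.
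\end{expl}

\section{Proofs}\label{sec:Proofs}
We begin with the upper bound. Assumption \bref{assum:Main} is in force until the end of the proof of Theorem \bref{thm:Upper}. The first lemma locates the centers.

\begin{lem}\label{lem:Center}
Let $z$ be the center of a closed and convex set $K$.
\begin{enumerate}[(i)]
\item For all $q\in K$ we have $V(q)\geq V(z)+\frac12\|q-z\|^2$. In particular, if $x_*\in K$, then $\Phi(z)\geq0$.
\item If $u\in\dom(V)$ and $\frac14u+\frac34x_*\in K$, then $\Phi(z)\geq\frac13(V(z)-V(u))$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), apply \beqref{eq:Strong} to the inequality $V(z)\leq V(z+t(q-z))$, divide by $t$ and let $t\to0^+$. For (ii), put $q:=\frac14u+\frac34x_*$. For $t\in\,]0,1[$,
\begin{align*}
V(z)&\leq V(z+t(q-z))\leq\tfrac14V(z+t(u-z))+\tfrac34V(z+t(x_*-z))\\
&\leq V(z)+\tfrac t4\bigl(V(u)-V(z)\bigr)+\tfrac{3t}4\bigl(V(x_*)-V(z)-\tfrac{1-t}2\|x_*-z\|^2\bigr).
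\end{align*}
Again, divide by $t$ and let $t\to0^+$.
\end{proof}

The next lemma uses no regularity of $f$.

\begin{lem}\label{lem:Probe}
In a null probe, $Q>\lambda$ on $W$. Hence, unless $K$ becomes empty, a null probe increases $V(z)$ by more than $\rho^2/2$.
\end{lem}
\begin{proof}
Lemma \bref{lem:Center}(i) gives $W\subseteq\B(z,\rho)$, so $\|\hat x-y\|\leq\alpha\rho$. By convexity,
\[
f(\hat x)-f_y(\hat x)\leq\langle f'(\hat x)-f'(y),\hat x-y\rangle\leq\alpha\rho\gamma.
\]
Let $q\in W$. Since $F_y$ is convex, $F_y\leq F$ and $F_y(w)\leq F_y(q)$, we get
\begin{equation}\label{eq:P1}
F(\hat x)\leq F_y(\hat x)+\alpha\rho\gamma\leq(1-\alpha)F(x)+\alpha\bigl(F_y(q)+\rho\gamma\bigr).
\end{equation}
The affine function $f_{\hat x}-f_y$ is $\gamma$-Lipschitz continuous and $\|w-q\|\leq2\rho$. Together with $F_y(w)\leq F_y(q)$, this gives $F_{\hat x}(w)\leq F_{\hat x}(q)+2\rho\gamma$. Therefore
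\begin{equation}\label{eq:P2}
F(\hat x)=F_{\hat x}(\hat x)\leq(1-\alpha)F(x)+\alpha\bigl(F_{\hat x}(q)+2\rho\gamma\bigr).
\end{equation}
The average of \beqref{eq:P1} and \beqref{eq:P2} is $F(\hat x)\leq(1-\alpha)F(x)+\alpha Q(q)$. As the probe is null, $Q(q)>\lambda$.
\end{proof}

Because of the term $\frac32\rho\gamma$, the function $Q$ need not be a minorant of $F$. We now show that it is nevertheless small at $x_*$. The queried points themselves may lie outside $S$.

\begin{lem}\label{lem:Shadow}
Suppose that a probe satisfies
\begin{equation}\label{eq:Shadow}
\B\bigl((1-\alpha)q+\alpha x_*,\,4\alpha\rho\bigr)\subseteq S\quad\textnormal{for }q=y\textnormal{ and for }q=\hat x.
\end{equation}
This is the case, in particular, if $\alpha=1$ and $\rho\leq r/4$. Then
\[
Q(x_*)+\tfrac12\rho\gamma\leq F_*+10L\alpha\rho^2.
\]
\end{lem}
\begin{proof}
Let $q\in\{y,\hat x\}$, put $q^\circ:=(1-\alpha)q+\alpha x_*$, and let $\|e\|\leq1$. By the subgradient inequality, \beqref{eq:Descent} and the convexity of $f$,
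\begin{multline*}
(1-\alpha)f(q)+\alpha f_q(x_*)+4\alpha\rho\langle f'(q),e\rangle=f_q(q^\circ+4\alpha\rho e)\leq f(q^\circ+4\alpha\rho e)\\
\leq(1-\alpha)f(q)+\alpha f(x_*)+4\alpha\rho\langle f'(q^\circ),e\rangle+8L\alpha^2\rho^2.
\end{multline*}
Dividing by $\alpha$, taking the supremum over $e$ and adding $g(x_*)$, we obtain
\begin{equation}\label{eq:Margin}
F_q(x_*)+4\rho\|f'(q)-f'(q^\circ)\|\leq F_*+8L\alpha\rho^2.
\end{equation}
The points $y^\circ$ and $\hat x^\circ$ lie in $S$, at distance at most $\alpha\rho$ from each other. Hence
\[
\gamma\leq\|f'(y)-f'(y^\circ)\|+\|f'(\hat x)-f'(\hat x^\circ)\|+L\alpha\rho.
\]
Averaging \beqref{eq:Margin} over the two choices of $q$ now gives $\frac12(F_y+F_{\hat x})(x_*)+2\rho\gamma\leq F_*+10L\alpha\rho^2$, which is the assertion.
\end{proof}

These lemmas already yield the rate $1/k$, using only the inclusion $\B(x_*,r)\subseteq S$.

\begin{prop}\label{prop:Local}
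Let $0<\rho\leq r/4$ and let $j\geq R^2/\rho^2$ be an integer. Starting from $K=X$ and $x=z=x_1$, perform a run of $j$ probes with $\alpha=1$ and $\lambda=F(\hat x)-L\rho^2$. Then one of them satisfies $F(\hat x)<F_*+11L\rho^2$.
\end{prop}
\begin{proof}
All of these probes are null. If the assertion fails, then Lemma \bref{lem:Shadow} gives $Q(x_*)\leq\lambda$ in each of them, so $x_*$ stays in $K$ and the run is not abandoned. By Lemma \bref{lem:Probe}, the last center satisfies $V(z)>j\rho^2/2\geq V(x_*)$, a contradiction.
\end{proof}

We turn to a run of Algorithm \bref{alg:Target} with $v\geq F_*$. Up to the end of the proof of Lemma \bref{lem:Attempt}, the letter $h$ denotes the enlarged value chosen in its Step 1. Assumption \bref{assum:Main} holds for this value too, and $0<h\leq\bar R$. Define
\begin{align*}
Z_\Delta&:=\{\tfrac14u+\tfrac34x_*:F(u)\leq v+\Delta\},\\
E&:=\{q\in\dom(g):V(q)+\tfrac12(\|q-x_*\|-h)_+^2\leq V(x_*)+\tfrac12h^2\}.
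\end{align*}
The sets $Z_\Delta$ contain $x_*$ and increase with $\Delta$. The set $E$ is convex and contains $T_0$. We call the state $(K,z,x)$ \emph{$\Delta$-admissible} if
\[
Z_\Delta\subseteq K,\qquad x\in E,\qquad V(x)\leq V(z)+\tfrac12h^2.
\]

\begin{lem}\label{lem:Admissible}
Consider a probe which starts from a $\Delta$-admissible state and has $\lambda=v+\Delta/2$, $\rho\leq\rho_0$ and $30L\alpha\rho^2\leq\Delta$. Then $y$ and $\hat x$ belong to $E$, and $V\leq V(z)+\frac12h^2$ at both points. If \beqref{eq:Shadow} holds, then the new state is $\Delta$-admissible.
\end{lem}
\begin{proof}
We have $\Phi(z)\geq0$, $\|w-z\|\leq h$ and $V(w)\leq V(z)+\frac12h^2$. Hence $z,w\in E$. By convexity, this proves the first assertion, and also the second one if the probe is serious. For a null probe it remains to check that $Q\leq\lambda$ on $Z_\Delta$. Let $F(u)\leq v+\Delta$. Then $Q(u)\leq v+\Delta+\frac32\rho\gamma$, and Lemma \bref{lem:Shadow} gives $Q(x_*)\leq v+\frac13\Delta-\frac12\rho\gamma$. Therefore
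\[
Q(\tfrac14u+\tfrac34x_*)\leq\tfrac14Q(u)+\tfrac34Q(x_*)\leq v+\tfrac12\Delta.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:Attempt}
Let $0<\Delta\leq30L\rho_0^2$. Suppose that an attempt starts from a $\Delta$-admissible state with $F(x)\leq v+\Delta$. Put $\tau_0:=\sqrt{R^2-2V_0}$ and suppose that $40h\leq\tau\leq\max\{40h,\tau_0\}$. Then:
\begin{enumerate}[(i)]
\item the state remains $\Delta$-admissible;
\item the number of oracle calls is $\lesssim\tau\sqrt{L/\Delta}+Lh^2/\Delta+h\tau/r^2$;
\item if $\tau\geq\tau_0/2$, then the attempt succeeds.
\end{enumerate}
\end{lem}
\begin{proof}
(i) For Stage I, by Lemma \bref{lem:Admissible} and induction, it suffices to verify \beqref{eq:Shadow} for a probe which starts from an admissible state. This is clear if $\alpha=1$. Otherwise $40h<\tau\leq\tau_0$. Let $q\in\{y,\hat x\}$, $t:=\|q-x_*\|$ and $\eta:=\alpha/2=20h/\tau$. We claim that
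\begin{equation}\label{eq:Claim}
\Phi(q)+\eta t^2\geq ht.
\end{equation}
If $t\geq\tau/2$, then $t\geq h$, so $q\in E$ gives $\Phi(q)\geq-ht$, while $\eta t^2\geq10ht$. If $t<\tau/2$, then the bound $V(q)\leq V_0+8h\tau+\frac12h^2$ gives
\[
\Phi(q)\geq\tfrac12\tau_0^2-8h\tau-\tfrac12h^2-\tfrac18\tau^2\geq\tfrac18\tau^2\geq ht.
\]
This proves \beqref{eq:Claim}. Put $\tilde q:=(1-\eta)q+\eta x_*$. By \beqref{eq:Strong} and \beqref{eq:Claim},
\[
\Phi(\tilde q)\geq(1-\eta)\bigl(\Phi(q)+\eta t^2\bigr)\geq h\|\tilde q-x_*\|.
\]
Thus $\tilde q\in T_h\subseteq S$. Now $(1-\alpha)q+\alpha x_*=(1-\beta)\tilde q+\beta x_*$, where $\beta:=\eta/(1-\eta)\in[\alpha/2,1]$. Since $S$ is convex and contains $\B(x_*,r)$, it contains the ball of radius $\beta r\geq4\alpha\rho$ about this point. So \beqref{eq:Shadow} holds.

In Stage II the cuts preserve $Z_\Delta$, because $F_y\leq F\leq v+\Delta/4$ on $Z_\Delta$. The point $x$ is a convex combination of centers, each of which lies in $T_0$ and has a value of $V$ not exceeding the current $V(z)$. Hence the state remains admissible.

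(ii) Initially $F(x)-\lambda\leq\Delta/2$, and after $j$ serious probes $F(x)-\lambda\leq(1-\alpha)^j\Delta/2$. So there are at most $\lceil1/\alpha\rceil\leq\tau/h$ serious probes. By Lemma \bref{lem:Probe}, the number of null probes is at most
\[
1+\frac{16h\tau}{\rho^2}\leq1+16h\tau\Bigl(\frac1{h^2}+\frac{64}{r^2}+\frac{30L\alpha}{\Delta}\Bigr)\lesssim\frac\tau h+\frac{h\tau}{r^2}+\frac{Lh^2}{\Delta}.
\]
Stage II makes $n+1$ calls. Since $\Delta\leq30Lh^2$, we have $1\leq\tau/h\leq\tau\sqrt{30L/\Delta}$, and (ii) follows.

(iii) Suppose that Stage II is reached. Let $z_0$ be the center at its beginning, and let $z_i$ and $u_i$ be the values of $z$ and $x$ after its $i$-th step. Let $u$ be the value of $x$ at the beginning of the attempt. Then $\frac14u+\frac34x_*\in K$ at all times, and $V(u)\leq V_0+\frac12h^2$. Moreover, $V(z_i)>V_0+8h\tau$, and $\|z_i-x_*\|\leq\tau_0$ by Lemma \bref{lem:Center}(i). Hence Lemma \bref{lem:Center}(ii) gives
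\[
\Phi(z_i)\geq\tfrac13\bigl(8h\tau-\tfrac12h^2\bigr)\geq2h\tau\geq h\|z_i-x_*\|.
\]
Consequently all the points of Stage II lie in $T_h\subseteq S$. In its $i$-th step, $u_i-y=\beta_i(z_i-z_{i-1})$ and $F_y(z_i)\leq\lambda$. By \beqref{eq:Descent} and Lemma \bref{lem:Center}(i), with $u_0:=z_0$,
\[
F(u_i)-\lambda\leq(1-\beta_i)\bigl(F(u_{i-1})-\lambda\bigr)+L\beta_i^2\bigl(V(z_i)-V(z_{i-1})\bigr).
\]
Multiplying by $i(i+1)$ and summing, we obtain
\[
n(n+1)\bigl(F(u_n)-\lambda\bigr)\leq4L\bigl(V(x_*)-V_0\bigr)=2L\tau_0^2\leq8L\tau^2.
\]
By the choice of $n$, we get $F(u_n)\leq\lambda+\Delta/4$, as required.
\end{proof}

\begin{lem}\label{lem:Target}
There is an absolute constant $C_1$ such that, whenever $v\geq F_*$, Algorithm \bref{alg:Target} ends within $N(\epsilon)$ calls, and at its end $F(x)\leq v+\epsilon$.
\end{lem}
\begin{proof}
Denote the enlarged value of $h$ by $\tilde h$. The initial state is $\Delta$-admissible, and by Lemma \bref{lem:Admissible} it remains so during Step 1. By Lemma \bref{lem:Probe}, this step has at most $R^2/\rho_0^2$ null probes. It ends with $F(x)\leq v+\Delta/2$.

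In the exact mode, Step 2 uses $\tau=\max\{40\tilde h,\tau_0\}$. In the search mode, the first trial value which is at least $\tau_0/2$ does not exceed $\max\{40\tilde h,\tau_0\}$, and it is reached after $\lesssim\Gamma(\epsilon)$ trials because $R/\tilde h\leq(L\bar R^2/\epsilon)^{1/4}$. In both modes Lemma \bref{lem:Attempt} applies to every attempt, with $\tau\leq40\bar R$. It shows that each execution of Step 2 ends with a state which satisfies its hypotheses for $\frac34\Delta$.

The values of $\Delta$ which are used form a geometric progression in $]\epsilon,Lr^2]$. Summing the bounds in Lemma \bref{lem:Attempt}(ii), we see that the total number of calls is
\[
\lesssim\frac{R^2}{\tilde h^2}+\Gamma(\epsilon)\Bigl(\bar R\sqrt{\frac L\epsilon}+\frac{L\tilde h^2}{\epsilon}+\frac{\bar R^2}{r^2}\log\frac{2Lr^2}{\epsilon}\Bigr).
\]
Finally, $R^2/\tilde h^2\leq\bar R\sqrt{L/\epsilon}$ and $L\tilde h^2/\epsilon\leq Lh^2/\epsilon+\bar R\sqrt{L/\epsilon}$.
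\end{proof}

\begin{proof}[{\bf Proof of Theorem \bref{thm:Upper}}]
We claim that $F_{\textnormal{best}}-F_*\leq D$ after each step of Algorithm \bref{alg:Main}. After Step 1 this follows from Proposition \bref{prop:Local}. Consider an execution of Step 2. If its target value $v$ is smaller than $F_*$, then already $F_{\textnormal{best}}-F_*<D/2$. Otherwise Lemma \bref{lem:Target} produces a point whose value is at most $v+D/4\leq F_*+\frac34D$. This proves the claim, and so the output has the required accuracy.

Put $\kappa:=\bar R^2/r^2\geq1$ and $\sigma:=\bar R\sqrt{L/\epsilon}$. Step 1 makes $\lesssim\kappa$ calls, which settles the case $\epsilon\geq Lr^2$. Otherwise put $\Lambda:=\log(2Lr^2/\epsilon)$. Step 2 is executed $\lesssim\Lambda$ times, and summing \beqref{eq:N} shows that the number of calls is $\lesssim\Gamma(\epsilon)(\sigma+Lh^2/\epsilon+\kappa\Lambda^2)$. Since $\Lambda=\log(2\kappa)+2\log(\sigma/\kappa)>0$ and $(\log t)_+^2\leq t$ for $t>0$, we have $\kappa\Lambda^2\leq2\kappa\log^2(2\kappa)+8\sigma$. This gives \beqref{eq:Upper}.
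\end{proof}

We now prove the lower bound, working in the Hilbert setting. We first replace $S$ by a half-space.

\begin{lem}\label{lem:Halfspace}
Let $S$ be closed and convex, with $x_*\in S$ and $h:=h(S)>0$. Then there are orthogonal vectors $a$ and $c$ such that $x_*=a+c$, $\|c\|\geq h/3$, and
\begin{equation}\label{eq:Halfspace}
\langle c,x\rangle+\langle a,a-x\rangle\geq\tfrac13h\|c\|,\quad\forall x\in S.
\end{equation}
\end{lem}
\begin{proof}
Choose $u\in T$ such that $[x_*,u]\setminus S$ is longer than $5h/6$. Put $t:=\|u-x_*\|$, $\theta:=5h/(12t)<1/2$ and $y:=(1-\theta)u+\theta x_*$. Then $y\notin S$, so there is a unit vector $\nu$ with $\langle\nu,x\rangle<\langle\nu,y\rangle$ for all $x\in S$. The vectors $a:=(x_*+R\nu)/2$ and $c:=(x_*-R\nu)/2$ are orthogonal. The left-hand side of \beqref{eq:Halfspace} is
\[
\psi(x):=\|a\|^2-R\langle\nu,x\rangle=\|x-a\|^2+\Phi(x).
\]
Thus $\psi$ is affine, $\psi>\psi(y)$ on $S$, and $\psi(x_*)=\|c\|^2$. Also $\psi(u)\geq\|u-a\|^2\geq(t-\|c\|)^2$. Hence
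\[
\psi(y)\geq\theta\bigl((t-\|c\|)^2+\|c\|^2\bigr)\geq(2\sqrt2-2)\theta t\|c\|\geq\tfrac13h\|c\|.
\]
This proves \beqref{eq:Halfspace}, with strict inequality. Taking $x=x_*$ gives $\|c\|>h/3$.
\end{proof}

For a convex function $\varphi$ and $N>0$, let $\varphi^{[N]}(x):=\min_y\{\varphi(y)+\frac N2\|x-y\|^2\}$ be its Moreau envelope. The next two lemmas are standard, and their proofs are in Section \bref{sec:Appendix}.

\begin{lem}\label{lem:Moreau}
Let $\varphi:X\to\R$ be convex and $G$-Lipschitz continuous.
\begin{enumerate}[(i)]
\item The function $\varphi^{[N]}$ is convex and $G$-Lipschitz continuous, and its gradient is $N$-Lipschitz continuous. It has the same minimizers and infimum as $\varphi$, and $\varphi-G^2/(2N)\leq\varphi^{[N]}\leq\varphi$.
\item There is a nonexpansive map $J$ such that $\|Jx-x\|\leq G/N$ and $(\varphi^{[N]})'(x)\in\partial\varphi(Jx)$ for all $x$.
\item If two such functions coincide on $\B(y,s+G/N)$, then their envelopes coincide on $\B(y,s)$.
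\end{enumerate}
\end{lem}

\begin{lem}\label{lem:Classical}
If $\dim X\geq2k+2$, then $\E_k(S,x_*,L,L)\geq LR^2/(20(k+1)^2)$.
\end{lem}

The following proposition is the main step.

\begin{prop}\label{prop:Hard}
Let $n:=k+1$ and $h:=h(S)$. If $nh^2\geq R^2$ and $\dim X\geq2n+2$, then
\[
\E_k(S,x_*,L,4nL)\gtrsim Lh^2/n.
\]
\end{prop}
\begin{proof}
Take $a$ and $c$ from Lemma \bref{lem:Halfspace} and put
\[
d:=\frac{h\|c\|}3,\quad\eta:=\frac d{\|c\|^2},\quad m:=\sqrt{\frac d{32n}},\quad\xi:=\frac{\eta m}{800},\quad G:=L\xi,\quad\delta:=100G\xi=\frac{\eta Gm}8.
\]
Then $\eta\leq1$, $\eta d=h^2/9$ and $m\leq\|c\|$. Since $32nd\geq32nh^2/9\geq R^2$, we also have $m\leq d/R$.

\emph{Step 1: the function.} Let $e_1,\ldots,e_{n+1}$ be orthonormal vectors which are orthogonal to $a$. They will be chosen in Step 4. Put
\[
\tilde c:=m\sum_{t=1}^ne_t+\sqrt{\|c\|^2-nm^2}\;e_{n+1}.
\]
There is an orthogonal operator $U$ with $Ua=a$ and $Uc=\tilde c$. Thus $Ux_*=a+\tilde c$ and
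\[
U(S)\subseteq\Pi:=\{x:\langle\tilde c,x\rangle+\langle a,a-x\rangle\geq d\}.
\]
Define the convex functions
\begin{align*}
\phi_t(x)&:=G\bigl(|\langle e_t,x\rangle-m|-m+2\xi(1-t/n)\bigr),\qquad\phi:=\max_{1\leq t\leq n}\phi_t,\\
\chi(x)&:=\phi(x)+\frac{Gm}{2\|c\|^2}\langle\tilde c,x\rangle-\delta,\\
\omega(x)&:=\frac GR\langle a,a-x\rangle_+-\frac{Gm}4,
\end{align*}
and then
\[
\Theta:=\max\{\chi,\,2\phi-\delta,\,\omega\},\qquad\varphi:=\max\{\phi,\Theta^{[L]}\},\qquad f:=\varphi^{[4nL]}.
\]
Here $\phi$ is the hard part. The functions $\chi$ and $\omega$ serve to cover it by a smooth function on $\Pi$, and $2\phi-\delta$ keeps $\chi$, which would reveal $\tilde c$, out of the method's sight.

The function $\phi$ is $G$-Lipschitz continuous, $\Theta$ and $\varphi$ are $2G$-Lipschitz continuous, and $f'$ is $4nL$-Lipschitz continuous. At $Ux_*$ we have $\phi\leq-Gm+2G\xi$. So at this point each of $\phi$, $\chi$ and $2\phi-\delta$ is at most $-Gm/2$, whereas $\omega$ takes its minimal value $-Gm/4$. By Lemma \bref{lem:Moreau}(i), the point $Ux_*$ minimizes $\Theta$, $\varphi$ and $f$, and
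\begin{equation}\label{eq:Min}
\min f=-Gm/4.
\end{equation}

\emph{Step 2: $f'$ is $L$-Lipschitz continuous on $\Pi$.} Let $x\in\Pi$. If $\langle\tilde c,x\rangle\geq d/2$, then
\[
\Theta(x)\geq\chi(x)\geq\phi(x)+\eta Gm/4-\delta=\phi(x)+\delta.
\]
Otherwise $\langle a,a-x\rangle\geq d/2\geq mR/2$. Then $\omega(x)\geq Gm/4\geq2\delta$, and
\[
\Theta(x)\geq\tfrac12\bigl(2\phi(x)-\delta+\omega(x)\bigr)\geq\phi(x)+\delta/2.
\]
It follows that $\Theta^{[L]}\geq\Theta-2G\xi\geq\phi+\delta/2-5G\xi\geq\phi$ on $\Pi+\B(0,\xi)$. So $\varphi=\Theta^{[L]}$ on this set. The map $J$ which Lemma \bref{lem:Moreau}(ii) associates with $\varphi^{[4nL]}$ moves points by at most $\xi/(2n)$. Hence $f'=(\Theta^{[L]})'\circ J$ on $\Pi$, and this map is $L$-Lipschitz continuous. We conclude that $f$ belongs to the class $\mathcal F$ with $M=4nL$.

\emph{Step 3: what a query reveals.} Let $1\leq j\leq n$ and let $y$ be orthogonal to $e_j,\ldots,e_{n+1}$. Put
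\[
\bar\phi_j:=\max_{t\leq j}\phi_t,\qquad\Theta_j:=\max\{2\bar\phi_j-\delta,\,\omega\},\qquad\varphi_j:=\max\{\bar\phi_j,\Theta_j^{[L]}\}.
\]
These functions do not involve $e_{j+1},\ldots,e_{n+1}$. We claim that $f=\varphi_j^{[4nL]}$ near $y$. By Lemma \bref{lem:Moreau}(iii), it suffices to show that $\varphi=\varphi_j$ on $\B(y,\xi/n)$.

For $t\geq j$ we have $\phi_t(y)=2G\xi(1-t/n)$. Hence $\phi(y)\geq0$, and $\phi=\bar\phi_j$ on $\B(y,\xi/n)$. For every $t\leq n$, the definition of $\phi$ gives $\langle e_t,y\rangle\leq2m+\phi(y)/G$. Since $\langle e_{n+1},y\rangle=0$ and $nm^2/\|c\|^2=\eta/32$, we obtain
\[
\frac{Gm}{2\|c\|^2}\langle\tilde c,y\rangle\leq\frac\eta{32}\Bigl(Gm+\frac{\phi(y)}2\Bigr)\leq\frac\delta4+\frac{\phi(y)}2.
\]
Therefore $\chi(y)\leq\frac12\phi(y)+\frac12(2\phi(y)-\delta)-\delta/4$. Also $2\phi_t(y)-\delta\leq\phi(y)-\delta/4$ for $t>j$. Let $\Xi$ be the maximum of $\chi$ and of the functions $2\phi_t-\delta$ with $t>j$. Then $\Xi$ and $\Theta_j$ are $2G$-Lipschitz continuous, $\Theta=\max\{\Theta_j,\Xi\}$, and
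\begin{equation}\label{eq:Hidden}
\Xi(y)\leq\max\{\phi(y),\Theta_j(y)\}-\delta/4.
\end{equation}

Suppose first that $\Xi(y)\leq\Theta_j(y)-\delta/8$. Since $\delta/8\geq12G\xi$, we have $\Theta=\Theta_j$ on $\B(y,3\xi)$. By Lemma \bref{lem:Moreau}(iii), $\Theta^{[L]}=\Theta_j^{[L]}$ on $\B(y,\xi)$, and the claim follows.

Suppose next that $\Theta_j(y)<\Xi(y)+\delta/8$. Then \beqref{eq:Hidden} forces $\Xi(y)\leq\phi(y)-\delta/4$, and so $\Theta(y)\leq\phi(y)-\delta/8$. Hence $\Theta_j^{[L]}\leq\Theta^{[L]}\leq\Theta\leq\phi$ on $\B(y,\xi)$. Thus $\varphi=\phi=\varphi_j$ on $\B(y,\xi/n)$, and the claim follows again.

\emph{Step 4: the resisting oracle.} Fix a deterministic method. When it produces $y_j$, where $1\leq j\leq n$, choose a unit vector $e_j$ orthogonal to $a,y_1,\ldots,y_j,e_1,\ldots,e_{j-1}$. If $j\leq k$, answer with the value and the gradient of $\varphi_j^{[4nL]}$ at $y_j$. At the end, choose a unit vector $e_{n+1}$ orthogonal to $a,y_1,\ldots,y_n,e_1,\ldots,e_n$. By Step 3, all the answers are those of $f$. Since $\phi(y_n)\geq0$, Lemma \bref{lem:Moreau}(i) gives $f(y_n)\geq-G\xi/(2n)$. By \beqref{eq:Min},
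\[
f(y_n)-\min f\geq\frac{Gm}5=\frac{L\eta m^2}{4000}=\frac{Lh^2}{9\cdot128000\,n}.\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem \bref{thm:Lower}}]
The minimax error is nondecreasing in $L$ and in $M$. Lemma \bref{lem:Classical} gives the first term. Put $n:=k+1$. If $n\,h(S)^2<R^2$, then the second term does not exceed the first. Otherwise apply Proposition \bref{prop:Hard} with $\min\{L,M/(4n)\}$ in place of $L$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \bref{thm:Main}}]
The lower bound is contained in Theorem \bref{thm:Lower}. By Remark \bref{rem:Defect}, each $f\in\mathcal F$ satisfies Assumption \bref{assum:Main} with the minimizer $Ux_*$, the set $U(S)$ and $h:=h(S)\leq R$. Let $C$ be the absolute constant in \beqref{eq:Upper}, put $C_0:=3C$, and run Algorithm \bref{alg:Main} in the exact mode with $\epsilon:=C_0^2LR^2/k^2+C_0Lh^2/k$. Each of the three terms in \beqref{eq:Upper} contributes at most $k/3$ calls.
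\end{proof}

\begin{proof}[{\bf Proof of Corollaries \bref{cor:Dichotomy} and \bref{cor:TwoConstants}}]
Corollary \bref{cor:Dichotomy} follows from Theorem \bref{thm:Main} and Remark \bref{rem:Defect}. In Corollary \bref{cor:TwoConstants} the defect is $R-r\geq R/2$, so Theorem \bref{thm:Lower} gives the lower bound. Proposition \bref{prop:Local}, with $j:=\lfloor k/2\rfloor$ and $\rho:=R/\sqrt j\leq r/4$, gives the upper bound $11LR^2/j$. If $M<\infty$, then Nesterov's method \cite{Nesterov1983} has error $\lesssim MR^2/k^2$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \bref{cor:NoInput}}]
For each $i\in\mathbb Z^5$, consider a copy of Algorithm \bref{alg:Main} in the search mode, with $(L,r,h,\bar R,\epsilon)=(2^{i_1},\ldots,2^{i_5})$. Interleave these copies, giving copy $i$ a share of the oracle calls proportional to $\prod_s(1+|i_s|)^{-2}$, and keep the best point queried. Given the true parameters, round $L$, $R$ and $\max\{h,(\epsilon R^2/L)^{1/4}\}$ up, and $r$ and $\epsilon$ down, to powers of $2$. Assumption \bref{assum:Main} holds for the rounded values, so Theorem \bref{thm:Upper} applies to the corresponding copy. The reciprocal of its share and the logarithms in \beqref{eq:Upper} are bounded by a fixed power of $2+|\log L|+|\log R|+|\log r|+|\log\epsilon|$.
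\end{proof}

\section{Conclusions}\label{sec:Conclusions}
We determined the optimal rate of deterministic first-order methods in a Hilbert space when the gradient is Lipschitz continuous only on an unknown convex neighborhood of a minimizer. Any such neighborhood yields the rate $1/k$, the rate $1/k^2$ requires the whole Thales ball, and \beqref{eq:Rate} describes the transition between the two.

Our bounds count oracle calls and are worst-case bounds: the hard function depends on $k$ and needs a dimension proportional to $k$. Several questions remain. We do not know whether the logarithmic factors in the search mode and in Corollary \bref{cor:NoInput} are necessary. We have not treated lower bounds for randomized methods or for non-Hilbertian spaces. It would also be interesting to find matching upper and lower bounds for a whole unknown telescopic sequence with prescribed Lipschitz constants.

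\section{Appendix}\label{sec:Appendix}
\begin{proof}[{\bf Proof of Lemma \bref{lem:Moreau}}]
Let $Jx$ be the point at which the minimum defining $\varphi^{[N]}(x)$ is attained. It is classical \cite[Chapter 12]{BauschkeCombettes2017} that $J$ and $I-J$ are nonexpansive, that $\varphi^{[N]}$ is convex and has the same minimizers and infimum as $\varphi$, and that $(\varphi^{[N]})'(x)=N(x-Jx)\in\partial\varphi(Jx)$. Hence $\|x-Jx\|\leq G/N$ and $\varphi^{[N]}$ is $G$-Lipschitz continuous. The lower estimate in (i) follows from $\varphi(y)\geq\varphi(x)-G\|x-y\|$, and the upper one from the choice $y=x$. Part (iii) holds because the minimum may be restricted to $\B(x,G/N)$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \bref{lem:Classical}}]
We follow \cite{GuzmanNemirovski}. Put $n:=k+1$, $G:=LR/(8n^{3/2})$ and $\delta:=4G^2/L$, so that $GR/\sqrt n=2n\delta$. When the method produces $y_j$, choose a unit vector $e_j$ orthogonal to $y_1,\ldots,y_j,e_1,\ldots,e_{j-1}$, put
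\[
\varphi_j(x):=\max\Bigl\{-2n\delta,\ \max_{t\leq j}\bigl(-G\langle e_t,x\rangle-t\delta\bigr)\Bigr\},
\]
and, if $j\leq k$, answer according to $\varphi_j^{[L]}$. We have $\varphi_n=\varphi_j$ on $\B(y_j,2G/L)$, so by Lemma \bref{lem:Moreau} all the answers are those of $f:=\varphi_n^{[L]}$. This function has an $L$-Lipschitz continuous gradient on $X$. It attains its minimal value $-2n\delta$ at $Rn^{-1/2}\sum_{t\leq n}e_t$, which has norm $R$ and hence equals $Ux_*$ for some orthogonal $U$. Finally, $f(y_n)\geq-n\delta-\delta/8$, so the error is at least $\frac78n\delta\geq LR^2/(20n^2)$.
\end{proof}

\end{document}
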